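\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pv}{\operatorname{p.v.}}

\title{\LARGE\bf Optimal Sensor Shape and Mounting for Keeping\\ Shortest Unicycle Paths Away From the Landmark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve a sensor design problem for a planar unicycle that can reverse and turn on the spot, and that must see a point landmark whenever it translates. Shortest paths of such a vehicle may run into the landmark. We ask which sensor keeps them farthest from it, relative to the distances of their endpoints. Among all closed sets of bearings of total aperture $\delta\in(0,\pi)$, counted modulo $\pi$, the best is a single cone turned away from the axle by an angle that we determine. For $\delta>2\arctan(1/\pi)$ it is unique up to reflection. Above an aperture of about $60.8^\circ$, an arbitrarily small rotation of this cone toward the direction of motion forces collisions. We also prove that, for every sensor, the angular separation at which collisions begin has mean exactly $\pi$ over all mountings, and that fewer than $40\%$ of the mountings are free of collisions.
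\end{abstract}

\section{Introduction}

A vehicle that navigates with a rigidly mounted camera or side-scan sonar must keep some landmark inside the Field-Of-View (FOV) of its sensor. The landmark is often something that should not be touched, such as a pillar, a wreck or a mine. The FOV constraint can work against this second requirement. Without the constraint, the shortest path to a goal meets the landmark only when the start lies on one half-line. With a frontal camera, it does so from a whole sector of the plane.

In this paper we treat the sensor as the unknown. Given the total aperture available, we ask how it should be distributed around the vehicle so that shortest paths keep as far from the landmark as possible.

The study of shortest nonholonomic paths goes back to Dubins~\cite{Dubins} and to Reeds and Shepp~\cite{RS}. For a unicycle with a symmetric frontal FOV, the extremal arcs were identified in~\cite{BMH}, and the synthesis was completed in~\cite{HEM,SFPB}. Vertical FOV limits were later considered in~\cite{SCPB}, and minimum time in~\cite{CSPGB}. The closest work to ours is that of Salaris, Pallottino and Bicchi~\cite{SPB} (see also~\cite{SPB12}). They introduced the mounting angle $\Gamma$ of a conic sensor, gave the synthesis for each $\Gamma$, and computed the angle beyond which optimal paths cross the landmark. In these works the sensor is a given cone. To our knowledge, the distance of shortest paths from the landmark has not been optimized, either over the mounting or over the shape of the sensor.

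Several of our tools are known. Convexifying the controls before applying the maximum principle is the method of~\cite{ST}, and the description of extremals through a planar support function is developed in~\cite{Lok}. Our critical angle is an analogue of the scattering angle of geodesics on a cone (see~\cite{Mont}). The mean value in Theorem~\ref{th:mean} is a counterpart, for shortest paths, of the fact that the measure representing the logarithm of a norm has total mass one~\cite[Section~2 and Remark~3.2]{KKYY}.

The paper first describes the shortest paths for an arbitrary closed set of bearings, and shows that one angle $\Theta$ decides which of them meet the landmark (Theorem~\ref{th:collision}). We then study $\Theta$ as the sensor is rotated (Theorems~\ref{th:cone} and~\ref{th:mean}). The main result, Theorem~\ref{th:main}, gives the best sensor of each aperture. Theorem~\ref{th:edge} describes its sensitivity to the mounting, and Theorem~\ref{th:detour} solves the same design problem under a bound on the worst-case detour.

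\section{Problem Definition}

Let the landmark be at the origin $O$ of the plane, and let $\rho e^{i\psi}$ be the position of the vehicle. Let $\beta$ be the bearing of the landmark from the forward direction. With a suitable orientation of $\psi$, the unicycle model of~\cite{SPB}, parameterized by arc length, gives
\begin{equation}\label{eq:model}
(\dot\rho,\rho\dot\psi)=\pm(\cos\beta,\sin\beta).
\end{equation}
Both signs are allowed, and rotations on the spot have zero length. Hence bearings matter only in $\T=\mathbb R/\pi\mathbb Z$.

A \emph{sensor} is a closed set $A\subset\T$ with at least two points. Its \emph{aperture} is its measure $|A|$, and its \emph{gaps} are the components of $\T\setminus A$. Rotating the mount by $\Gamma$ replaces $A$ with $A+\Gamma$. A path is \emph{feasible} if~\eqref{eq:model} holds almost everywhere with $\beta\in A$. As in~\cite{SPB}, a path may pass through $O$. ``Shortest'' always means shortest among feasible paths.

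The \emph{cone} of aperture $\delta\in(0,\pi)$ mounted at $\Gamma$ is $[\phi_1,\phi_2]$, where $\phi_1=\Gamma-\delta/2$ and $\phi_2=\Gamma+\delta/2$. Its only gap has half-width
\[
a=(\pi-\delta)/2 .
\]
The reflection $A\mapsto-A$ reflects all paths, so for cones we may take $0\le\Gamma\le\pi/2$. Up to this reflection the gap is $(x-a,x+a)$, with $x=\pi/2-\Gamma$.

\begin{remark}
We require visibility only during translation. This lets a vehicle with several cameras pass from one to another by turning on the spot. With a single cone, every change of bearing can be made inside the cone, and we recover the problem of~\cite{SPB}.
\end{remark}

\begin{definition}
A sensor is \emph{safe} if no shortest path between points other than $O$ passes through $O$. Its \emph{clearance} $\cl(A)$ is the supremum of the numbers $c\in[0,1]$ such that any two points $P,Q\ne O$ are joined by a shortest path along which
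\begin{equation}\label{eq:clear}
\rho\ge c\,\min(\rho_P,\rho_Q).
\end{equation}
\end{definition}

The clearance is thus the relative radius of the largest keep-out disk that never costs any extra length. An omnidirectional sensor has clearance $0$. Our goal is to maximize $\cl(A)$ subject to $|A|\ge\delta$.

\section{Shortest paths for an arbitrary sensor}

In this section we express the clearance through one convex function. Let $K$ be the convex hull of the vectors $\pm(\cos\beta,\sin\beta)$, $\beta\in A$. Its support function is the norm
\[
N(p,q)=\max_{\beta\in A}|p\cos\beta+q\sin\beta| .
\]
Put
\[
h(\theta)=N(\cos\theta,\sin\theta)=\cos\dist(\theta,A),\qquad r(t)=N(t,1),\qquad r_0=\min_t r(t).
\]
The function $r$ is convex and tends to $\infty$ as $|t|\to\infty$. Moreover,
\begin{equation}\label{eq:rh}
r(\cot\theta)=\frac{h(\theta)}{\sin\theta}\quad(0<\theta<\pi),\qquad r(t)\le\sqrt{1+t^2},\qquad 0<r_0\le1 .
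\end{equation}
Reflecting $A$ replaces $r(t)$ with $r(-t)$.

Every maximizer $v\in K$ of $tv_1+v_2$ defines a supporting line of $r$ at $t$. Wherever $r$ is differentiable, the maximizer is therefore unique and equals $v(t)=(r',\,r-tr')$. It is then an extreme point of $K$, hence one of the admissible unit vectors. It follows that
\[
Z(t)=r(t)e^{i\Psi(t)},\qquad \Psi(t)=\int_0^t\Big(1-\frac{s\,r'(s)}{r(s)}\Big)ds ,
\]
is a feasible path with unit speed. For a cone it consists of finitely many segments and logarithmic spirals, possibly degenerate.

\begin{definition}
A \emph{regular arc} is a path $\zeta Z([t_1,t_2])$, with $\zeta\in\mathbb C\setminus\{0\}$, followed in either direction. A \emph{steepest arc} is a feasible path with $\dot\rho\equiv h(0)$ or $\dot\rho\equiv-h(0)$.
\end{definition}

\begin{proposition}\label{prop:paths}
Any two distinct points $P,Q\ne O$ are joined by a shortest path. The least length of a feasible path joining them through $O$ is $(\rho_P+\rho_Q)/h(0)$. Every shortest path is a regular arc, a steepest arc, or two steepest arcs meeting at $O$. In particular, $\rho$ is a convex function of arc length along it.
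\end{proposition}

The proof is in Appendix~\ref{app:paths}. As in~\cite{SPB}, paths between points at equal distance from $O$ play the main role. For $R\ge r_0$, write $\{t:r(t)\le R\}=[t_-,t_+]$ and set
\[
w(R)=\Psi(t_+)-\Psi(t_-),\qquad L(R)=\frac{t_+-t_-}{R}.
\]
The arc $R^{-1}Z([t_-,t_+])$ has its endpoints on the unit circle. It sweeps the angle $w(R)$, has length $L(R)$, and its least distance from $O$ is $r_0/R$.

\begin{proposition}\label{prop:w}
The functions $w$ and $L$ are continuous, nonnegative and nondecreasing, $L\le2/h(0)$, and
\begin{equation}\label{eq:w}
w(R)=\int_{t_-}^{t_+}\Big(1+\ln\frac{r(t)}R\Big)dt .
\end{equation}
Two points of the unit circle whose arguments differ by $\Delta\in[0,w(R)]$ are joined by a regular arc that sweeps the angle $\Delta$, has length at most $L(R)$, and stays in $\rho\ge r_0/R$.
\end{proposition}

\begin{proof}
Formula~\eqref{eq:w} is an integration by parts, since $r(t_\pm)=R$. By convexity, $t_\pm$ are continuous for $R\ge r_0$ and locally Lipschitz for $R>r_0$. The number $L(R)$ is the length of the horizontal chord of $\{N\le1\}$ at height $1/R$. Chord length is an even concave function of the height, so $L$ is nondecreasing and at most $2/h(0)$. From~\eqref{eq:w} we get $w(r_0)\ge0$ and, almost everywhere,
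\[
w'=(t_+-t_-)'-(t_+-t_-)/R=RL'\ge0 .
\]
For the last claim, use the arc with parameter $R'\le R$ such that $w(R')=\Delta$. If $\Delta<w(r_0)$, use part of the circular arc obtained for $R'=r_0$.
\end{proof}

\begin{proposition}\label{prop:clear}
For $0<c\le1$, we have $\cl(A)\ge c$ if and only if $w(r_0/c)\ge\pi$.
\end{proposition}

\begin{proof}
Since $w$ is continuous and monotone, it suffices to show that~\eqref{eq:clear} can be met for all $P,Q$ exactly when $w(r_0/c)\ge\pi$.

Suppose that it can be met, and take antipodal points of the unit circle. A shortest path satisfying~\eqref{eq:clear} must be a regular arc with $r(t_1)=r(t_2)=R$ for some $R$. Either $[t_1,t_2]=[t_-,t_+]$, or $R=r_0$ and $[t_1,t_2]\subset[t_-,t_+]$. The angle swept is an odd multiple of $\pi$, so $w(R)\ge\pi$. Since $r_0/R\ge c$, we get $w(r_0/c)\ge\pi$.

Conversely, let $w(r_0/c)\ge\pi$, and scale so that $\min(\rho_P,\rho_Q)=1$. Suppose that a shortest path enters $\rho<c$. Its part inside the unit disk is a single arc. This arc has length $2/h(0)$, or length $L(R)$ with $R>r_0/c$. By Proposition~\ref{prop:w}, we can replace it with an arc that is no longer and stays in $\rho\ge c$.
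\end{proof}

\section{Shortest paths through the landmark}

\begin{definition}
The \emph{critical angle} of $A$ is $\Theta(A)=\lim_{R\to\infty}w(R)$. The sensor is \emph{balanced} if $0$ is the midpoint of a gap.
\end{definition}

Let $\beta_0\in(-\pi/2,\pi/2)$ be a point of $A$ nearest to $0$. It is unique unless $A$ is balanced. The level curves of
\[
\chi=\psi-\tan\beta_0\,\ln\rho
\]
are steepest arcs. Let $\Delta(P,Q)\in[0,\pi]$ be the distance between $\chi(P)$ and $\chi(Q)$ modulo $2\pi$.

\begin{theorem}\label{th:collision}
If $A$ is not balanced, some shortest path from $Q$ to $P$ passes through $O$ if and only if $\Delta(P,Q)\ge\Theta$. All of them do if $\Delta(P,Q)>\Theta$. If $A$ is balanced, then $\Theta=\infty$ and $A$ is safe. In all cases, $A$ is safe if and only if $\Theta>\pi$.
\end{theorem}

\begin{proof}
Put $\lambda(t)=t\cos\beta_0+\sin\beta_0$. Then $|\lambda|\le r$ and $|r'|\le h(0)=\lambda'$. For $t_1\le t_2$,
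\[
h(0)(t_2-t_1)=\lambda(t_2)-\lambda(t_1)\le r(t_1)+r(t_2).
\]
Thus a regular arc is never longer than the best path through $O$ with the same endpoints. Since $r-\lambda$ is nonincreasing and $r+\lambda$ is nondecreasing, the lengths are equal exactly when
\begin{equation}\label{eq:tie}
r=\lambda\ \text{ on }[t_2,\infty),\qquad r=-\lambda\ \text{ on }(-\infty,t_1].
\end{equation}

Let $A$ be unbalanced. Along $Z$ we have $\chi'=1-\lambda r'/(\lambda' r)\ge0$. The increment of $\chi$ on $[t_-,t_+]$ is $w(R)$, so its total increment is $\Theta$. Moreover, $\chi$ is constant on an interval exactly when $r=|\lambda|$ there. Since $r>0$, it follows that $\Theta>0$, and that~\eqref{eq:tie} holds exactly when $\chi$ increases by $\Theta$ on $[t_1,t_2]$.

Suppose $\Delta\ge\Theta$. Steepest arcs keep $\chi$ constant. A shortest path avoiding $O$ is therefore a regular arc on which the increment of $\chi$ lies between $\Delta$ and $\Theta$. This is impossible if $\Delta>\Theta$. If $\Delta=\Theta$, then~\eqref{eq:tie} holds, and the path through $O$ is also shortest.

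Suppose $\Delta<\Theta$. Follow the level curves of $\chi$ from $P$ and $Q$ down to a common positive radius. Join the two points reached by a regular arc sweeping $\Delta$, using Proposition~\ref{prop:w}. This arc violates~\eqref{eq:tie}, so the resulting path is shorter than every path through $O$.

Finally, let $(-b,b)$ be a gap. For large $|t|$ we have $r=|t|\cos b+\sin b$ and $\Psi'=\sin b/r$. Hence $\Theta=\infty$, and~\eqref{eq:tie} never holds. The same shortcut then applies to all $P,Q$.
\end{proof}

When $\Theta<\pi$, collisions are therefore forced from a spiral sector of opening $2(\pi-\Theta)$, and the clearance is zero.

\begin{proposition}\label{prop:pv}
Let $f=h'/h$. If $A$ is not balanced, then
\begin{equation}\label{eq:pv}
\Theta=\pv\int_\T\big(1+f(\theta)\cot\theta\big)\,d\theta .
\end{equation}
\end{proposition}

\begin{proof}
Since $r(T)/r(-T)\to1$ as $T\to\infty$, the total increment of $\chi$ along $Z$ is $\lim_{T\to\infty}(\Psi(T)-\Psi(-T))$. With $t=\cot\theta$, formula~\eqref{eq:rh} gives $d\Psi=dt-t\,d\ln r=-(1+f\cot\theta)\,d\theta$.
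\end{proof}

\section{Critical angle for generic $\Gamma$}

We now rotate the sensor, beginning with a cone. For $0<y\le1$, let
\[
g(y)=\int_0^1\ln\Big|1-\frac{s^2}{y^2}\Big|\,ds=(1+y)\ln(1+y)+(1-y)\ln(1-y)-2\ln y-2 .
\]
This function is convex, with $g(0^+)=\infty$ and $g(1)<0$. It has a unique zero $\kappa\approx0.3993$.

\begin{theorem}\label{th:cone}
For the cone of aperture $\delta\in(0,\pi)$ mounted at $\Gamma\in[0,\pi/2)$,
\begin{equation}\label{eq:cone}
\Theta=\delta+\tan\phi_2\,\ln\frac{\cos\Gamma}{\sin\frac\delta2\,\sin\phi_2}-\tan\phi_1\,\ln\frac{\cos\Gamma}{\sin\frac\delta2\,|\sin\phi_1|},
\end{equation}
with limits taken at $\phi_1=0$ and $\phi_2=\pi/2$. There is a unique $\Gamma_s\in[0,\pi/2]$ at which $\Theta=\pi$. We have $\Theta<\pi$ for $0\le\Gamma<\Gamma_s$, and the cone is safe for $\Gamma_s<\Gamma\le\pi/2$. The ratio $(\pi/2-\Gamma_s)/a$ lies in $(0,\kappa)$ and tends to $\kappa$ as $a\to0$.
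\end{theorem}

\begin{proof}
Take the gap to be $(x-a,x+a)$, with $0<x\le\pi/2$. On the half of the gap next to an endpoint $\beta$ we have $f=-\tan(\theta-\beta)$, and
\begin{equation}\label{eq:prim}
1-\tan(\theta-\beta)\cot\theta=\tan\beta\,\frac{d}{d\theta}\ln\Big|\frac{\sin\theta}{\cos(\theta-\beta)}\Big| .
\end{equation}
Hence~\eqref{eq:pv} gives
\[
\Theta-\pi=-2a+\tan(a+x)\ln\frac{\sin(a+x)\cos a}{\sin x}+\tan(a-x)\ln\frac{|\sin(a-x)|\cos a}{\sin x},
\]
which is~\eqref{eq:cone}. This expression tends to $\infty$ as $x\to0$. For $x=ya$ with $0<y<1$, its ratio to $a$ tends to $g(y)$ as $a\to0$. It remains to show that $\Theta<\pi$ for $x\ge\kappa a$, and that $\Theta$ is convex in $x$ on $(0,a)$.

For the first claim, use $f(x\pm s)=\pm\tan(a-s)$ for $0<s<a$, and integrate~\eqref{eq:pv} by parts:
\[
\Theta-\pi=\int_0^a\sec^2(a-s)\,\ln\Big|1-\frac{\sin^2s}{\sin^2x}\Big|\,ds .
\]
This is negative if $x\ge a$. Let $\kappa a\le x<a$. Since $(\sin s)/s$ decreases, the logarithm is smaller than $\ln|1-s^2/x^2|$. The latter is negative for $s<\sqrt2x$ and positive afterwards, while the weight $\sec^2(a-s)$ decreases. With $s_0=\min(a,\sqrt2x)$ we obtain
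\[
\Theta-\pi<\sec^2(a-s_0)\,a\,g(x/a)\le0 .
\]

For the second claim, take $\beta=x-a$. The principal value of the integral of~\eqref{eq:prim} over $\T$ is zero. Subtracting it from~\eqref{eq:pv} and integrating by parts gives
\[
\Theta=\int_0^{\pi-a}\frac{U(s)}{\sin^2(x+s)}\,ds,\qquad U(s)=\ln\frac{h(x+s)}{|\cos(s+a)|},
\]
because $U$ vanishes on $[-a,0]$. The function $U$ is nonnegative and does not depend on $x$. Since $1/\sin^2$ is convex on $(0,\pi)$, the claim follows.
\end{proof}

\begin{remark}
In the Side case of~\cite{SPB}, formula~\eqref{eq:cone} reads $\Theta=\delta+\psi_{R_1}+\tan\phi_1\ln(\sin\phi_1/\sin\phi_2)$, in the notation of Theorem~6 there. This is the angle $\psi_{R_2}$ of that theorem, apart from a misprint: $\tan\phi_2$ is printed for $\tan\phi_1$, which appears correctly in the Borderline Side formula of the same paper. Theorem~\ref{th:cone} determines when the corresponding region of the synthesis is empty.
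\end{remark}

\begin{theorem}\label{th:mean}
Let $A$ be any sensor, and let $a_j$ be the half-widths of its gaps.
\begin{enumerate}
\item The function $\Gamma\mapsto\Theta(A+\Gamma)$ determines $A$, and
\[
\frac1\pi\int_0^\pi\Theta(A+\Gamma)\,d\Gamma=\pi,\qquad
\frac1\pi\int_0^\pi\big(\Theta(A+\Gamma)-\pi\big)^2d\Gamma=2\pi\sum_j(\tan a_j-a_j).
\]
\item If $A\ne\T$, the set of $\Gamma\in\T$ for which $A+\Gamma$ is safe has positive measure, at most $\kappa(\pi-|A|)$. The constant $\kappa$ cannot be lowered.
\end{enumerate}
\end{theorem}

\begin{proof}
Only countably many mountings are balanced. For the others, \eqref{eq:pv} says that $\Theta(A+\Gamma)=\pi-\pi\tilde f(-\Gamma)$, where
\[
\tilde f(x)=\frac1\pi\pv\int_\T f(\theta)\cot(x-\theta)\,d\theta
\]
is the conjugate function of $f$. Conjugation is an isometry of the space of square integrable functions of mean zero~\cite[Chapter~III]{Katz}. The function $f=(\ln h)'$ is bounded, has mean zero, and satisfies $\int_\T f^2=2\sum_j(\tan a_j-a_j)$. This proves both identities. Also, $\tilde f$ determines $f$, hence $h$ (whose maximum is $1$), hence $A=\{h=1\}$.

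If $A\ne\T$, the two identities show that $\Theta>\pi$ on a set of positive measure. For the upper bound, consider an unbalanced mounting, again denoted by $A$. Let $A_1=\T$ if $0\in A$. Otherwise let $A_1$ be the complement of the gap containing $0$. In both cases $\ln(h_A/h_{A_1})$ is nonpositive and is $O(\theta^2)$ near $0$. Integrating~\eqref{eq:pv} by parts gives
\[
\Theta(A)-\Theta(A_1)=\int_\T\frac{\ln(h_A/h_{A_1})}{\sin^2\theta}\,d\theta\le0 .
\]
Now $\Theta(\T)=\pi$. By Theorem~\ref{th:cone}, in every safe mounting the direction $0$ therefore lies within $\kappa a_j$ of the midpoint of the $j$th gap, for some $j$. These mountings have measure $2\kappa\sum_ja_j=\kappa(\pi-|A|)$. Cones with $a\to0$ show that the constant is sharp.
\end{proof}

\section{Optimal sensor}

By Proposition~\ref{prop:clear} and $r_0\le1$, a sensor of clearance at least $c$ has $w(1/c)\ge\pi$. We therefore maximize $w(1/c)$ over sensors. Fix $0<c<1$ and put $\sigma=\arcsin c$. Define
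\begin{equation}\label{eq:W}
W(\alpha)=\begin{cases}\arccos c,&\alpha\le\sigma,\\[1mm]
\dfrac\pi2-\alpha+\tan\alpha\,\ln\dfrac{\sin\alpha}{c},&\sigma\le\alpha<\dfrac\pi2 .\end{cases}
\end{equation}
On $[\sigma,\pi/2)$ the derivative $W'=\sec^2\alpha\,\ln(\sin\alpha/c)$ increases strictly from $0$. So $W$ is convex and nondecreasing. For $0\le b<\pi/2$, let
\begin{gather*}
m(b)=\arcsin(c\cos b),\qquad\alpha(b)=b+m(b),\qquad\ell(b)=b-m(b),\\
I(b)=(-\ell(b),\alpha(b)),\qquad F(b)=W(\alpha(b)).
\end{gather*}
The interval $I(b)$ has midpoint $m(b)$ and half-width $b$. Finally, set
\begin{equation}\label{eq:B}
B(a,c)=W\big(a+m(a)\big)+W\big(a-m(a)\big).
\end{equation}

Let $\eta=c\sin b/\cos m$. Since $\cos^2m=1-c^2+c^2\sin^2b$, the function $\eta$ increases with $b$, and $(1-\eta^2)\cos^2m=1-c^2$. We have $\alpha'=1-\eta>0$ and $\ell'=1+\eta$. Thus $\alpha$ increases from $\sigma$ to $\pi/2$, and $\ell$ increases from $-\sigma$ to $\pi/2$. Using $\cos\alpha=(1-\eta)\cos b\cos m$, we find
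\begin{equation}\label{eq:Fprime}
F'(b)=(1+\eta)\,\frac{\ln(\sin\alpha(b)/c)}{(1-c^2)\cos^2b}.
\end{equation}
Hence $F$ is increasing and strictly convex. So is $F\circ\ell^{-1}$, because $F'/\ell'$ increases.

The function $W$ is the angle swept by a segment followed by a spiral. For $t\ge0$, let $r_\alpha(t)=t\cos\alpha+\sin\alpha$ if $\alpha>0$ and $t\ge\cot\alpha$, and let $r_\alpha(t)=\sqrt{1+t^2}$ otherwise. If $r_\alpha(\tau)=1/c$, then
\begin{equation}\label{eq:half}
\int_0^\tau\big(1+\ln(c\,r_\alpha)\big)dt=\int_0^\tau\Big(1-\frac{t\,r_\alpha'}{r_\alpha}\Big)dt=W(\alpha).
\end{equation}
Indeed, the second integrand is $\sin\alpha/r_\alpha$ on the linear piece and $1/(1+t^2)$ elsewhere.

Consider the cone with gap $(x-a,x+a)$, where $0\le x\le m(a)$. By~\eqref{eq:rh}, $r(t)=r_{a+x}(t)$ on $[0,\cot x]$, and $r(-t)=r_{a-x}(t)$ for all $t\ge0$. The condition $x\le m(a)$ says that $r(\cot x)=\cos a/\sin x\ge1/c$. For this cone, \eqref{eq:w} and~\eqref{eq:half} give
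\begin{equation}\label{eq:wcone}
r_0=1,\qquad w(1/c)=W(a+x)+W(a-x).
\end{equation}

\begin{proposition}\label{prop:extremal}
Let $0<a<\pi/2$. If the gaps of $A$ have total length at most $2a$, then $w(1/c)\le B(a,c)$. Equality holds if and only if $A$ or $-A$ is the cone $\T\setminus I(a)$.
\end{proposition}

\begin{proof}
The cone gives equality by~\eqref{eq:wcone}. For a general sensor, we first bound $w(1/c)$ in terms of two intervals, and then compare them with a single gap.

Take $R=1/c$. By~\eqref{eq:rh} we have $t_+\ge\cot\sigma$, so $t_+=\cot m(b_+)$ for a unique $b_+\in[0,\pi/2)$. The equation $r(t_+)=1/c$ becomes $h(m(b_+))=\cos b_+$. Hence $I(b_+)$ does not meet $A$. Put $\alpha_+=\alpha(b_+)$. Then $h(\theta)\le\cos(\alpha_+-\theta)$ on $[m(b_+),\alpha_+]$, and $h\le1$ on $[\alpha_+,\pi/2]$. In other words, $r\le r_{\alpha_+}$ on $[0,t_+]$, with equality at $t_+$.

The same argument for $-A$ gives $b_-$ and $\alpha_-=\alpha(b_-)$, with $-I(b_-)$ disjoint from $A$. By~\eqref{eq:w} and~\eqref{eq:half},
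\begin{equation}\label{eq:two}
w(1/c)\le W(\alpha_+)+W(\alpha_-)=F(b_+)+F(b_-).
\end{equation}
Both intervals lie in $(-\pi/2,\pi/2)$. After reflecting $A$ if necessary, $b_-\le b_+\le a$.

If the intervals are disjoint, then $b_++b_-\le a$. Since $F$ is increasing and strictly convex, and $F(0)=\min W$,
\[
F(b_+)+F(b_-)\le F(a)+F(0)\le B(a,c).
\]
The first inequality is strict unless $b_+=a$.

If the intervals meet, their union contains $(-\alpha_-,\alpha_+)$, so $\alpha_++\alpha_-\le2a$. Let $\varepsilon=\alpha(a)-\alpha_+\ge0$. Then $\alpha_--\varepsilon\le2a-\alpha(a)=\ell(a)$. Since $\sigma\le\alpha_-\le\alpha_+$, the convexity and monotonicity of $W$ give
\[
W(\alpha_+)+W(\alpha_-)\le W(\alpha_++\varepsilon)+W(\alpha_--\varepsilon)\le B(a,c).
\]
The first inequality is strict unless $\varepsilon=0$.

In both cases equality forces $b_+=a$. The open set $\T\setminus A$ then contains $I(a)$ and has measure at most $2a$, so it equals $I(a)$.
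\end{proof}

\begin{theorem}\label{th:main}
Let $0<\delta<\pi$, $a=(\pi-\delta)/2$ and $\delta_1=2\arctan(1/\pi)\approx35.3^\circ$.
\begin{itemize}
\item If $\delta\le\delta_1$, the cone of aperture $\delta$ mounted at $\Gamma^*=(\pi-\delta)/2$ has the largest possible clearance, $c^*=1$.
\item If $\delta>\delta_1$, the equation $B(a,c)=\pi$ has a unique root $c^*\in(0,1)$. Every sensor with $|A|\ge\delta$ satisfies $\cl(A)\le c^*$. Equality holds if and only if $A$ is the cone of aperture $\delta$ mounted at $\pm\Gamma^*$, where $\Gamma^*\in(0,\pi/2)$ is given by
\[
\cos\Gamma^*=c^*\sin\frac\delta2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The condition $\delta\le\delta_1$ is equivalent to $\tan a\ge\pi$. The mirror image of the cone in the first item has gap $(\pi/2-2a,\pi/2)$. For it $r\ge1$, with equality on $[0,\tan a]$. So $w(r_0)\ge\tan a\ge\pi$, and Proposition~\ref{prop:clear} applies.

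Now let $\tan a<\pi$. The function $B(a,\cdot)$ is continuous and strictly decreasing. Indeed, let $c'<c$. The extremal cone for $c$ is not extremal for $c'$, so for that cone
\[
B(a,c)=w(1/c)\le w(1/c')<B(a,c').
\]
As $c\to0$ we have $B\ge W(a)\to\infty$. As $c\to1$ we have $\alpha=\alpha(a)\to\pi/2$ and $W(\ell(a))\to0$. From $c\cos a=\sin(\alpha-a)$ we get
\[
\tan\alpha\,\ln\frac{\sin\alpha}c=-\tan\alpha\,\ln(1-\cot\alpha\tan a)\longrightarrow\tan a .
\]
Thus $B\to\tan a<\pi$, and $c^*$ exists and is unique.

Suppose that $|A|\ge\delta$ and $\cl(A)\ge c$, with $0<c<1$. Propositions~\ref{prop:clear} and~\ref{prop:extremal} give
\[
\pi\le w(r_0/c)\le w(1/c)\le B(a,c).
\]
Hence $c\le c^*$, and for $c=c^*$ the sensor must be one of the two extremal cones. These cones have clearance at least $c^*$, by~\eqref{eq:wcone} and Proposition~\ref{prop:clear}. Their axes are at $\pm(\pi/2-m(a))$, and $\sin m(a)=c^*\cos a=c^*\sin(\delta/2)$.
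\end{proof}

For $\delta\le\delta_1$ the optimum is thus attained in the Borderline Side case of~\cite{SPB}, where one border of the FOV lies along the axle. For $\delta>\delta_1$ it lies in the Lateral case, and it is never the Symmetric Lateral one. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
Aperture $\delta$ & $30^\circ$ & $45^\circ$ & $60^\circ$ & $90^\circ$ & $120^\circ$\\ \hline\hline
Optimal mounting $\Gamma^*$ & $75.0^\circ$ & $70.5^\circ$ & $70.8^\circ$ & $73.9^\circ$ & $78.6^\circ$\\ \hline
Optimal clearance $c^*$ & $1$ & $0.87$ & $0.66$ & $0.39$ & $0.23$\\ \hline
Clearance at $\Gamma=90^\circ$ & $0.68$ & $0.57$ & $0.47$ & $0.32$ & $0.20$\\ \hline
\end{tabular}
\caption{Rounded values. The last row is $e^{-a\cot a}\sin a$, the root $c$ of $2W(a)=\pi$ in~\eqref{eq:wcone}.}
\label{tab}
\end{table}

We next compare $\Gamma^*$ with the threshold $\Gamma_s$ of Theorem~\ref{th:cone}, below which the clearance is zero.

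\begin{theorem}\label{th:edge}
The equation
\[
\Lambda(a):=\frac{\tan a}{a}\cdot\frac{(1+2\cos^2a)\ln(1+2\cos^2a)}{2\cos^2a}=2
\]
has a unique root $a_2\in(0,\pi/2)$. Put $\delta_2=\pi-2a_2\approx60.8^\circ$. Then
\begin{itemize}
\item for $\delta_1<\delta<\delta_2$ we have $\Gamma^*>\Gamma_s$, and the optimal cone is safe;
\item for $\delta_2\le\delta<\pi$ we have $\Gamma^*=\Gamma_s$, so the clearance of the cone is $c^*$ at $\Gamma^*$ and zero for all $0\le\Gamma<\Gamma^*$.
\end{itemize}
In both cases the clearance is continuous and strictly decreasing for $\Gamma\in[\Gamma^*,\pi/2]$.
\end{theorem}

The proof is in Appendix~\ref{app:edge}. For $\delta\ge\delta_2$, the optimal cone has $\Theta=\pi$, so some pairs of points are joined both by a shortest path of clearance $c^*$ and by one through $O$. Safe sensors of aperture $\delta$ then approach $c^*$ without attaining it. A wide sensor should be mounted slightly closer to the axle than $\Gamma^*$.

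Clearance is paid for in path length. Let the \emph{detour} $D(A)$ be the supremum, over distinct $P,Q\neq O$, of the length of a shortest path divided by $|P-Q|$. The last result gives the exact trade-off, with no condition on the aperture.

\begin{theorem}\label{th:detour}
Let $0<c<1$ and $0<a<\pi/2$.
\begin{itemize}
\item If $\ell(a)\ge\sigma$, let $A^\sharp=\T\setminus I(a)$ and $B^\sharp=B(a,c)$.
\item If $\ell(a)<\sigma$, define $b\in(0,a]$ by $\ell(b)=-|\ell(a)|$. Let $A^\sharp$ be the sensor with gaps $I(a)$ and $-I(b)$, and let $B^\sharp=F(a)+F(b)$.
\end{itemize}
A sensor with $\cl(A)\ge c$ and $D(A)\le\sec a$ exists if and only if $B^\sharp\ge\pi$. In that case $A^\sharp$ is such a sensor.
\end{theorem}

\begin{proof}
We first show that $D(A)=1/\min h$. The set $K$ contains the disk of radius $\min h$, so the relaxed system of Appendix~\ref{app:paths} can follow any segment at that speed. This gives $D\le1/\min h$. Conversely, let $e$ be a unit vector at $P$ whose angle with the radial direction minimizes $h$. A shortest path from $P$ to $P+\varepsilon e$ stays within $O(\varepsilon)$ of $P$. Its velocity along $e$ is therefore at most $\min h+O(\varepsilon)$, which gives the opposite inequality. Thus $D(A)\le\sec a$ means that each gap has length at most $2a$.

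The sensor $A^\sharp$ has this property. It has $r_0=1$, and $w(1/c)=B^\sharp$ by~\eqref{eq:half}. So $\cl(A^\sharp)\ge c$ if $B^\sharp\ge\pi$. It remains to prove $w(1/c)\le B^\sharp$ whenever each gap has length at most $2a$. Note that $B(a,c)\le B^\sharp$, and that~\eqref{eq:two} still holds with $b_-\le b_+\le a$.

If $I(b_+)$ and $-I(b_-)$ meet, they lie in one gap. Then $\alpha_++\alpha_-\le2a$, and $w(1/c)\le B(a,c)$ as before. If $b_-=0$, then $w(1/c)\le F(a)+F(0)\le B(a,c)$. Otherwise the intervals are nonempty and disjoint, so $-\sigma<\ell(b_-)\le-|\ell(b_+)|$. Let $\Phi=F\circ\ell^{-1}$, which is increasing and convex. The function $y\mapsto\Phi(y)+\Phi(-|y|)$ is then nondecreasing on $[-\sigma,\sigma]$. By~\eqref{eq:two}, $w(1/c)$ is at most its value at $\min(\ell(a),\sigma)$. This value is $B^\sharp$ if $\ell(a)<\sigma$, and is at most $F(a)+F(0)\le B^\sharp$ otherwise.
\end{proof}

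\section{Conclusions and future work}

For a unicycle that keeps a point landmark in sight, a single obliquely mounted cone maximizes the clearance of shortest paths among all sensors of the same aperture. The optimal mounting is given by one scalar equation. For apertures of at least $\delta_2$, it coincides with the mounting at which collisions begin. The critical angle averages to $\pi$ over the mountings of any sensor, so no choice of shape avoids collisions in every mounting.

Two questions are left open. Theorem~\ref{th:mean} is sharp relative to the total length of the gaps, but we do not know the largest possible measure of the set of safe mountings itself. It would also be natural to pose the design problem for minimum time~\cite{CSPGB}, where rotations on the spot have a cost.

\appendix

\section{Proof of Proposition~\ref{prop:paths}}\label{app:paths}

\begin{proof}
Consider the relaxed minimum time problem $(\dot\rho,\rho\dot\psi)=v\in K$. Since $|\dot\rho|\le h(0)$, a trajectory from $Q$ to $P$ takes time at least
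\[
(\rho_P+\rho_Q-2\min\rho)/h(0).
\]
A trajectory through $O$ thus takes time at least $T_0=(\rho_P+\rho_Q)/h(0)$. Equality requires $\dot\rho=-h(0)$ before $O$ and $\dot\rho=h(0)$ afterwards. It is attained by two feasible spirals whose bearing is a point of $A$ nearest to $0$. If the infimum of the time is less than $T_0$, a minimizing sequence eventually stays in a compact annulus, and Filippov's theorem~\cite{Cesari} gives a minimizer. So the relaxed problem always has a solution.

Take a relaxed minimizer that avoids $O$, and put $u=\ln\rho$, so that $(\dot u,\dot\psi)=e^{-u}v$. The maximum principle~\cite{Cesari} gives a nowhere vanishing adjoint $(p,q)$ such that $v$ maximizes $pv_1+qv_2$ over $K$, and the Hamiltonian $e^{-u}N(p,q)$ is constant. The constant is positive because $N$ is a norm, and we normalize it to $1$. The adjoint equations then give
\[
\dot p=1,\qquad\dot q=0,\qquad\rho=N(p,q).
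\]

If $q\ne0$, put $t=p/q$. Then $\rho=|q|\,r(t)$ and $v=\operatorname{sgn}(q)\,v(t)$ almost everywhere. The trajectory is a regular arc, and in particular it is feasible.

If $q=0$, then $p$ has constant sign, and $v$ stays in one of the faces $K\cap\{v_1=\pm h(0)\}$. Such a face is an admissible unit vector, or a segment joining two of them. The change of $\psi$ is $\int(v_2/v_1)\,du$. By the intermediate value theorem, at most two feasible spirals produce the same change in the same time.

The relaxed minimum time is therefore the length of a feasible path. Hence shortest paths exist, and each of them is a relaxed minimizer. The classification follows from the cases above. The convexity of $\rho$ follows from that of $r$.
\end{proof}

\section{Proof of Theorem~\ref{th:edge}}\label{app:edge}

\begin{proof}
We first show that $\Lambda$ is strictly increasing. Put $y=2a$, $z=2\cos^2a=1+\cos y$ and $k(z)=(1+z)\ln(1+z)/z$. Then
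\[
\frac{d}{da}\ln\Lambda=2\sin y\left[\frac{1-(\sin y)/y}{\sin^2y}-\frac{k'(z)}{k(z)}\right].
\]
The classical inequalities $(\sin y)/y<(2+\cos y)/3$ and $\ln(1+z)>2z/(2+z)$, together with $z\le2$, give
\[
\frac{1-(\sin y)/y}{\sin^2y}>\frac1{3z}\ge\frac1{2(1+z)}>\frac1{1+z}\Big(\frac1{\ln(1+z)}-\frac1z\Big)=\frac{k'(z)}{k(z)} .
\]
Also $\Lambda(0^+)=\frac32\ln3<2$, and $\Lambda(\arctan\pi)>2$ because $k>1$. So $a_2$ exists, is unique, and $\delta_2>\delta_1$.

Let $\delta>\delta_1$, and consider the optimal cone with gap $(m-a,m+a)$, where $c=c^*$ and $m=m(a)$. It has $\Theta\ge w(1/c)=\pi$. Theorem~\ref{th:cone} then gives $m<a$, so $\beta_0=m-a$. By the proof of Theorem~\ref{th:collision}, $\Theta=\pi$ exactly when $r=|\lambda|$ outside $[t_-,t_+]$. This always holds for $t\ge t_+=\cot m$. For $t<0$ we have $r(t)=r_{a-m}(|t|)$, which equals $|\lambda(t)|$ exactly when $r(t)\ge1/\sin(a-m)$. Hence $\Theta=\pi$ if and only if $a-m-\sigma\ge0$ at $c=c^*$.

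As $c$ runs over $(0,1)$, the quantity $a-m-\sigma$ decreases strictly from $a$ to $2a-\pi$. Let $c_1$ be its zero. At $c=c_1$ we have $\sin(a-m)=c_1$ and $\sin m=c_1\cos a$. These give
\[
\sin(a+m)=c_1(1+z),\qquad\cos(a+m)=c_1z\cot a .
\]
Substituting in~\eqref{eq:B}, we obtain
\[
B(a,c_1)=\pi-2a+k(z)\tan a=\pi+a\,(\Lambda(a)-2).
\]
Since $B(a,\cdot)$ is strictly decreasing, $c^*\le c_1$ exactly when $\Lambda(a)\le2$, that is, when $\delta\ge\delta_2$. So the optimal cone has $\Theta=\pi$ for $\delta\ge\delta_2$, and $\Theta>\pi$ otherwise. Both items now follow from Theorem~\ref{th:cone}.

Finally, let $0\le x\le\pi/2-\Gamma^*$, and put $E(x,c)=W(a+x)+W(a-x)$. By~\eqref{eq:W}, $E$ is continuous and decreases strictly from $\infty$ to $0$ as $c$ runs over $(0,1)$. The equation $E=\pi$ therefore has a unique root $c(x)$, which is continuous in $x$. For $x>0$ put $c_x=\sin x/\cos a\le c^*$. Then $E(x,c_x)=B(a,c_x)\ge\pi$, so $c(x)\ge c_x$. Hence~\eqref{eq:wcone} applies for all $c\in[c(x),1)$, and it also applies when $x=0$. By Proposition~\ref{prop:clear}, $c(x)$ is the clearance of the cone mounted at $\pi/2-x$.

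At the root we have $a+x>\sigma$, since otherwise $E=2\arccos c<\pi$. The function $W'$ is nondecreasing, and strictly increasing beyond $\sigma$. Increasing $x$ therefore strictly increases $E$, and with it $c(x)$.
\end{proof}

\end{document}
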